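# Truthful, Non-Bossy and Neutral Mechanisms beyond Lexicographic Preferences: Convex Classes and Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic mechanisms that allocate $m$ indivisible goods to $n$ agents without money. Babaioff and Manaker Morag proved that a truthful, non-bossy and neutral mechanism must be a serial-quota mechanism, provided that preferences are strict and monotone and that every lexicographic preference may be reported. For additive valuations, the last assumption requires item values that are exponentially far apart. Is it needed?

We show that convexity can take its place. The characterization holds on the strict members of every convex, permutations-closed class of monotone valuations that has a strict member, for all $n$ and all $m\neq 6$. For $m=6$ we need a non-degeneracy condition, which strict additive valuations satisfy. For two agents, the permutations of any one strict additive valuation suffice. In each case the serial-quota form persists on every larger class, even with ties, as long as an extra good is always a strict improvement. As applications, we find the limiting maximin share guarantee of these mechanisms, and the exact number of goods they can allocate under EF1, for additive item values in $[1,\alpha]$.

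## 1 Introduction

Allocating indivisible goods without payments leaves a designer few ways to make truthful reporting a dominant strategy. The standard one is a *serial-quota mechanism*: the agents come in a fixed order, and each takes her favorite bundle of a fixed size from what is left. On strict preferences this mechanism is also non-bossy and neutral. Babaioff and Manaker Morag [3] proved the converse, without assuming Pareto-efficiency, for every permutations-closed class of strict monotone preferences that contains the lexicographic ones.

Lexicographic preferences are extreme. An additive valuation induces one only if its best good is worth more than $2^{m-2}$ times its worst. Suppose that the designer knows that all item values lie between 1 and 10. Once $m\ge 6$, the theorem of [3] says nothing about this setting. It also cannot be applied by restriction, since a smaller class has fewer misreports and may admit more truthful mechanisms. Classes outside their theorem are the first direction that the authors of [3] leave open. This leads to our question.

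*Can a designer escape serial quotas by knowing that valuations come from a narrow class?*

Sometimes she can. Take two agents and four goods. Consider a strict preference that favors larger sets and orders the pairs as
$$12\succ 34\succ 13\succ 24\succ 14\succ 23,$$
and let the class consist of its permutations. Agent 1 cuts the goods into her best pair and its complement, and agent 2 chooses a part. This mechanism is non-bossy and neutral. It is truthful, because any other cut gives agent 1 a pair that she ranks third or lower. Neither agent always gets her best pair, so it is not a serial-quota mechanism.

Some assumption on the class is therefore necessary. We show that convexity, with a small proviso at $m=6$, is sufficient.

### 1.1 Main Result: Characterization on Narrow Classes

Call a preference *increasing* if adding a good is always a strict improvement. Such a preference may have ties. Write $\mathcal C_{\neq}$ for the strict members of a class $\mathcal C$. Call a valuation *degenerate* if $m=6$ and the total value of the four triples containing a given pair of goods is the same for all pairs. No valuation is degenerate when $m\ne6$, and no strict additive valuation is ever degenerate. The remaining terms are defined in Section 2.

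**Theorem 1.** *Let $\mathcal C$ be a permutations-closed class of monotone preferences or valuations that satisfies one of the following:*

- *(a) $\mathcal C$ is a convex class of valuations with a strict, non-degenerate member;*
- *(b) $\mathcal C$ has a strict member that is leveled and responsive;*
- *(c) $\mathcal C$ has a lexicographic member;*
- *(d) $n=2$ and $\mathcal C$ has a strict additive member.*

*Let $\mathcal P\supseteq\mathcal C_{\neq}$ be any class of increasing preferences or valuations, and let $f$ be a mechanism on $\mathcal P^n$ that may leave goods unallocated. If $f$ is truthful and non-bossy, and is neutral on $\mathcal C_{\neq}$, then $f$ is a serial-quota mechanism on all of $\mathcal P^n$.*

*In particular, if $\mathcal P$ is strict and permutations-closed, then $f$ is truthful, non-bossy and neutral if and only if it is a serial-quota mechanism.*

The main theorem of [3] is case (c) of the last sentence. Cases (a), (b) and (d), and the treatment of ties, are the contributions of this paper. In case (a) the class may be arbitrarily narrow, and its members need not be additive. For example, it may be the convex hull of the permutations of any one strict, monotone, non-degenerate valuation.

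The cut-and-choose example shows that convexity cannot be dropped from (a), responsiveness from (b), or additivity from (d). Nor can "increasing" be weakened to "monotone". To see this, let each of two agents pick one good in turn, except that agent 1 gets everything when agent 2 reports total indifference. With fixed tie-breaking, this mechanism is truthful and non-bossy, and it is neutral on strict profiles.

**Proof outline.** The proof in [3] repeatedly replaces a preference by a lexicographic one, which we cannot do. Instead we use reports for which we control only the two best sets of one size. A class is *swap-connected* if these can be any two sets that differ by one swap.

Our main tool is the Saturation Lemma (Lemma 1). It concerns a size vector $q$ that the mechanism attains, with the property that no agent can obtain a larger bundle from an outcome of sizes $q$. The lemma shows that on a swap-connected class, one such vector forces the whole mechanism to be serial-quota. Its proof derives a priority order from contests over a single good. It then shifts goods along a chain of agents to show that a later agent never disturbs an earlier one.

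We next find such a vector in cases (b), (c) and (d). For case (a), we show that a convex class has a leveled, swap-connected subclass near its center. This step uses the decomposition of set functions under the symmetric group.

### 1.2 Implications for Fairness

For $\alpha>1$, let $\mathcal V_\alpha$ be the class of additive valuations with item values in $[1,\alpha]$. Call a mechanism on $\mathcal V_\alpha$ *admissible* if its restriction to strict profiles is truthful, non-bossy and neutral.

**Application 1.** *Fix $n\ge2$ and $\alpha>1$. As $m\to\infty$, the best fraction of the maximin share that an admissible mechanism guarantees tends to*
$$\frac{n(\alpha^{1/n}-1)}{\alpha-1}<1 .$$

**Application 2.** *Let $t=\lfloor\frac{\alpha+1}{\alpha-1}\rfloor$ if $n=2$, and $t=\lfloor\frac{\alpha}{\alpha-1}\rfloor$ if $n\ge3$. An admissible EF1 mechanism allocates at most $nt+1$ goods at each strict profile. This is attained whenever $m\ge nt+1$.*

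The bound of $n+1$ goods, proved in [3] for unrestricted additive values, thus already holds when $\alpha>3$.

### 1.3 Future Work

Two cases remain open. We do not know whether (d) holds for $n\ge3$. By Lemma 1, it would suffice to find one profile of permutations of the additive valuation at which every agent receives her largest possible number of goods. We also do not know whether non-degeneracy is needed in (a).

### 1.4 Related Work

**Mechanism design for indivisible goods.** The closest work is [3]. Svensson [13] proved the corresponding characterization when each agent receives one good. Pápai [12] characterized serial-quota mechanisms on the class of all strict leveled preferences, assuming Pareto-efficiency in addition. Case (b) removes that assumption and needs only the permutations of one responsive leveled preference.

Hatfield [9] treated responsive preferences, and Hosseini and Larson [10] treated lexicographic ones. Both assume given quotas and a form of efficiency. Recently, Chernulich and Yenmez [6] obtained a serial-quota characterization for rules that allocate all goods, when agents report rankings of single goods and compare bundles by pairwise dominance. Amanatidis et al. [1] characterized truthful partition mechanisms for two agents with unrestricted additive valuations, without neutrality.

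Several of our devices are borrowed. Option sets are used as in Barberà and Peleg [4]. Exchanging an agent's two best alternatives is the idea behind the linked domains of Aswal, Chatterji and Sen [2]. Moving a received bundle to the top of a report, and playing such a move against neutrality, appear in [13] and [3].

**Fair allocation.** We use the maximin share and EF1 as defined by Budish [5]. Christodoulou and Christoforidis [7] show that serial quotas give good fairness guarantees for leveled valuations. Our applications show how much is lost when item values range over a fixed interval.

## 2 The Model

There is a set $M$ of $m$ goods and a set $N$ of $n$ agents. We write $S+a$ and $S-a$ for adding and removing a good.

### 2.1 Preferences

A *report* is either a complete and transitive preference over subsets of $M$, or a valuation $v:2^M\to\mathbb R$. A valuation has the properties of the preference it induces. A report is

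- *strict* if it has no ties;
- *monotone* if $S\subseteq T$ implies $S\preceq T$;
- *increasing* if $S\subsetneq T$ implies $S\prec T$;
- *leveled* if $|S|<|T|$ implies $S\prec T$;
- *responsive* if, for some ranking of the goods, replacing a good by a higher-ranked one always improves a set;
- *lexicographic* if, for some ranking, the better of two sets is the one containing the highest-ranked good of their symmetric difference.

A preference is *additive* if an additive valuation induces it. Lexicographic reports and strict additive reports are responsive.

For a permutation $\pi$ of $M$, the report $y^\pi$ treats $\pi(S)$ as the report $y$ treats $S$. A class is *permutations-closed* if it is closed under these operations. From now on, $\mathcal P$ is a class of increasing reports.

### 2.2 Mechanisms

An *allocation* $A$ consists of disjoint bundles $A_1,\dots,A_n$. Its *size vector* is $(|A_1|,\dots,|A_n|)$. A *mechanism* $f$ maps each profile $x\in\mathcal P^n$ to an allocation. The *options* of agent $i$ at $x$ are
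$$O_i(x)=\{f_i(y,x_{-i}):y\in\mathcal P\}.$$
They do not depend on $x_i$. The mechanism is

- *truthful* if $f_i(x)$ is always a best member of $O_i(x)$ according to $x_i$;
- *non-bossy* if $f_i(y,x_{-i})=f_i(x)$ implies $f(y,x_{-i})=f(x)$;
- *neutral on* a permutations-closed class $\mathcal R\subseteq\mathcal P$ if $f(x^\pi)=\pi(f(x))$ for all $x\in\mathcal R^n$ and all $\pi$.

### 2.3 Serial-Quota Mechanisms

A mechanism is *serial-quota* on a set of profiles if there are an order of the agents and quotas $q_i$ such that, at each of these profiles, every agent $i$ receives a best $q_i$-subset of the goods not given to earlier agents. With ties, this leaves open which best subset she gets.

On a strict permutations-closed class, such a mechanism is truthful, non-bossy and neutral. Indeed, an agent cannot change what is left at her turn, she affects others only through her bundle, and the names of goods are never used. It remains to prove the first assertion of Theorem 1.

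## 3 A Characterization for Swap-Connected Classes

Throughout this section, $f$ is truthful and non-bossy. It is neutral on a nonempty permutations-closed class $\mathcal R\subseteq\mathcal P$ of strict reports.

### 3.1 The Saturation Lemma

Two sets of equal size are *neighbors* if they differ by one swap. A report in $\mathcal R$ is an *$S$-type* if $S$ is its best set of size $|S|$. It is an *$(S,S')$-type* if, in addition, the neighbor $S'$ is its second best set of that size. Since $\mathcal R$ is permutations-closed, it has an $S$-type for every $S$.

We call $\mathcal R$ *swap-connected* if it has an $(S,S')$-type for all neighbors $S,S'$. This holds whenever $\mathcal R$ has a responsive member. The best $k$-set of such a report consists of its first $k$ goods, and the second best replaces the $k$-th good by the next one.

We often use the following observation. For an $S$-type, $S$ is best among all sets of size *at most* $|S|$. For an $(S,S')$-type, $S'$ is second best among these. The reason is that reports are increasing, and when $|S|<m$ each smaller set lies in at least two sets of size $|S|$.

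**Definition.** Let $D=D_1\times\dots\times D_n$ with $\mathcal R\subseteq D_i\subseteq\mathcal P$. A vector $q$ is *saturated on $D$* if

1. it is the size vector of $f$ at some profile in $\mathcal R^n$, and
2. whenever $x\in D$ and $f(x)$ has size vector $q$, every set in $O_i(x)$ has at most $q_i$ goods, for every $i$.

Nothing is assumed about profiles with other size vectors.

**Lemma 1 (Saturation Lemma).** *If $\mathcal R$ is swap-connected and $q$ is saturated on $D$, then $f$ is serial-quota on $D$ with quotas $q$.*

We assume these hypotheses until the end of Section 3.3. A *$q$-allocation* is an allocation with size vector $q$.

**Claim 3.1.** *Let $A$ be a $q$-allocation.*

1. *If $x\in D$ and $f(x)=A$, then replacing $x_i$ by any $A_i$-type leaves the outcome unchanged.*
2. *If every agent $i$ reports an $A_i$-type, the outcome is $A$.*

*Proof.* In part 1, $A_i$ is an option and no option is larger. An $A_i$-type therefore receives $A_i$, and non-bossiness applies.

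For part 2, all $q$-allocations are permutations of one another. By neutrality, $A$ is the outcome at some profile in $\mathcal R^n$. Apply part 1 to one agent at a time. ∎

### 3.2 The Priority Order

Let $i\neq j$ have positive quotas. A *challenge by $j$ to $i$* consists of a $q$-allocation $A$, goods $a\in A_i$ and $b\in A_j$, and a profile in which

- agent $j$ reports an $(A_j-b+a,\,A_j)$-type, and
- every other agent $k$ reports an $A_k$-type.

The challenge *fails* if the outcome is $A$. Write $i\rhd j$ if some challenge by $j$ to $i$ fails.

**Claim 3.2.** *If $i\rhd j$, then every challenge by $j$ to $i$ fails. Exactly one of $i\rhd j$ and $j\rhd i$ holds.*

*Proof.* Take a failed challenge. By Claim 3.1, the agents $k\neq j$ may switch to any $A_k$-types without changing the outcome. The options of $j$ then include $A_j$, exclude $A_j-b+a$, and have size at most $q_j$. So every $(A_j-b+a,A_j)$-type receives $A_j$, and the outcome is $A$. Thus all challenges with the same $(A,a,b)$ fail. Any other triple is a permutation of this one, so neutrality gives the first assertion.

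Now fix $(A,a,b)$, and let $A'$ be $A$ with $a$ and $b$ exchanged. Let $i$ report an $(A_i,A'_i)$-type, let $j$ report an $(A'_j,A_j)$-type, and let every other agent $k$ report an $A_k$-type. This profile is a challenge by $j$ at $A$, and also a challenge by $i$ at $A'$.

By Claim 3.1, agent $j$ can bring about $A$ by changing her report, and agent $i$ can bring about $A'$. By saturation, each of them receives one of her two named sets. They cannot both receive the first, since $a\in A_i\cap A'_j$. By non-bossiness the outcome is $A$ or $A'$, so exactly one of the two challenges fails. ∎

**Claim 3.3.** *Let $x\in D$, let $f(x)=A$ be a $q$-allocation, and let $b\in A_j$. Suppose that the good $a$ is unallocated, or is held by an agent $i$ with $j\rhd i$. Then $A_j-b+a\in O_j(x)$.*

*Proof.* Suppose not. Then $j$ can switch to an $(A_j-b+a,A_j)$-type without changing the outcome. Every other agent $k$ can then switch to an $A_k$-type, and the outcome is still $A$. If $a$ is unallocated, this contradicts Claim 3.1(2). Otherwise we have a failed challenge, so $i\rhd j$, contradicting Claim 3.2. ∎

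**Claim 3.4.** *The relation $\rhd$ is transitive.*

*Proof.* Otherwise there is a cycle $i\rhd j\rhd k\rhd i$. Take a $q$-allocation in which these agents hold $S_i+a$, $S_j+b$ and $S_k+c$, where $|S_\ell|=q_\ell-1$. Let $x$ be a profile in which each $\ell\in\{i,j,k\}$ reports an $(S_\ell+a,S_\ell+b)$-type, and every other agent reports a type of her own bundle.

If $k$ switches to an $(S_k+c)$-type, we obtain a challenge by $j$ to $i$. It fails, so $i$ holds $a$. Since $k\rhd i$, Claim 3.3 shows that $S_k+a\in O_k(x)$. By saturation, $k$ receives this set at $x$.

The definition of $x$ is invariant under rotating the three agents. Hence each of them receives $a$ at $x$, which is impossible. ∎

Rename the agents so that $1\rhd2\rhd\cdots$ among those with positive quotas, and place those with quota zero last.

### 3.3 Proving the Saturation Lemma

Claim 3.3 gives an agent a new option, but says nothing about the allocation that comes with it. A displaced agent might take goods from somebody earlier, and the size vector might change. The next proposition excludes this.

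**Proposition 1.** *Let $1\le j\le n+1$, and let $A_1,\dots,A_{j-1}$ be disjoint sets with $|A_\ell|=q_\ell$. Let $x\in D$ be a profile in which each $\ell<j$ reports an $A_\ell$-type. Then $f(x)$ is a $q$-allocation that gives $A_\ell$ to each $\ell<j$.*

*Proof.* We use downward induction on $j$. The case $j=n+1$ is Claim 3.1(2). Assume the statement for $j+1$, and fix $x_j,\dots,x_n$.

Call a tuple $(A_1,\dots,A_{j-1})$ *good* if the conclusion holds for some choice of the $A_\ell$-types. By Claim 3.1(1), it then holds for every choice.

Given a tuple, let $W=M\setminus(A_1\cup\dots\cup A_{j-1})$. By the induction hypothesis and saturation, the following holds for every choice of the types.

> $(\ast)$ Every $q_j$-subset of $W$ is an option of $j$, and no option of $j$ is larger. If $j$ receives such a subset, the tuple is good.

The last sentence uses non-bossiness.

*Step 1: a minimal counterexample.* For $\ell\le j$, let $Z_\ell$ be the best $q_j$-subset of $M\setminus(A_1\cup\dots\cup A_{\ell-1})$ according to $x_j$. Break ties by a fixed order on sets. For $\ell<j$, put $t_\ell=|A_\ell\cap Z_\ell|$. Note that $t_\ell=0$ implies $Z_{\ell+1}=Z_\ell$.

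Suppose that some tuple is not good, and choose one for which $(t_1,\dots,t_{j-1})$ is lexicographically smallest. Let $r$ be the last index with $t_r>0$, or $r=0$ if there is none. Then $Z_{r+1}=Z_j\subseteq W$. If $r>0$, then $q_j>0$, so all agents before $j$ have positive quotas.

For each $\ell\le r$ choose $b_\ell\in A_\ell$, taking $b_\ell\in Z_\ell$ when $t_\ell>0$. For $2\le \ell\le r$, put
$$A'_\ell=A_\ell-b_\ell+b_{\ell-1},$$
and let $x_\ell$ be an $(A_\ell,A'_\ell)$-type and $x'_\ell$ an $(A'_\ell,A_\ell)$-type. For the remaining $\ell<j$, let $x_\ell$ be any $A_\ell$-type. This defines a profile $x$.

*Step 2: $f_\ell(x)=A_\ell$ for all $\ell\le r$.* Split $\{1,\dots,r\}$ into intervals, each ending at an index with positive $t$ and containing no other such index. Fix one interval $[s,h]$. Then
$$Z_s=\dots=Z_h=:Z,$$
the sets $A_s,\dots,A_{h-1}$ avoid $Z$, and $b_h\in Z$. Since $|W|\ge q_j=|Z|$ and $b_h\in Z\setminus W$, there is a good $c\in W\setminus Z$.

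For $\ell\in[s,h]$, let $x^\ell$ be $x$ with $x_k$ replaced by $x'_k$ for all $\ell<k\le h$. We first show that
$$f_\ell(x^\ell)=A_\ell,\quad\text{and no set in }O_\ell(x^\ell)\text{ has more than }q_\ell\text{ goods.}\tag{1}$$

Form a shifted tuple by replacing $A_\ell$ with $A_\ell-b_\ell+c$, and $A_k$ with $A'_k$ for $\ell<k\le h$. Its sets are disjoint, and its union gains $c$ and loses $b_h$. The sets before position $\ell$ are unchanged. Those in positions $\ell,\dots,h-1$ still avoid $Z$, and the one in position $h$ meets $Z$ in $t_h-1$ goods. By minimality, the shifted tuple is good.

Consequently, if agent $\ell$ switches at $x^\ell$ to an $(A_\ell-b_\ell+c)$-type, the outcome is a $q$-allocation extending the shifted tuple. In this allocation:

- if $\ell<h$, then $b_\ell$ is held by agent $\ell+1$;
- if $\ell=h$, then $b_\ell$ is unallocated or held by one of $j,\dots,n$.

In both cases Claim 3.3 lets $\ell$ exchange $c$ for $b_\ell$, so $A_\ell\in O_\ell(x^\ell)$. Saturation bounds the size of her options. Since she reports an $A_\ell$-type at $x^\ell$, this proves (1).

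Next let $s\le \ell<h$. The profiles $x^\ell$ and $x^{\ell+1}$ differ only in the report of agent $\ell+1$. By (1) for $\ell+1$, at $x^\ell$ she receives $A'_{\ell+1}$ or $A_{\ell+1}$. The first of these contains $b_\ell$, which agent $\ell$ holds at $x^\ell$ by (1). So she receives $A_{\ell+1}$ at both profiles, and non-bossiness gives $f(x^\ell)=f(x^{\ell+1})$.

Since $x^h=x$, we get $f(x^\ell)=f(x)$ throughout the interval. Together with (1), this completes Step 2.

*Step 3: the bundle of $j$.* Let $B=f_j(x)$ and $W'=M\setminus(A_1\cup\dots\cup A_r)$. By Step 2, $B\subseteq W'$. By $(\ast)$, $|B|\le q_j$, and $j$ weakly prefers $B$ to $Z_j=Z_{r+1}$, which is a best $q_j$-subset of $W'$. Since $x_j$ is increasing, $|B|=q_j$.

If $x_j$ is strict, then $B=Z_j\subseteq W$. By $(\ast)$ the tuple is good, a contradiction. This proves the statement for $j$ whenever $x_j$ is strict.

If $x_j$ has ties, replace it by a $B$-type. Agent $j$ still receives $B$, so the outcome is unchanged. The strict case shows that this outcome has the required form, and we again have a contradiction. ∎

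*Proof of Lemma 1.* Let $x\in D$ and $A=f(x)$. By Proposition 1 with $j=1$, $A$ is a $q$-allocation.

Fix an agent $j$, and switch each $\ell<j$ to an $A_\ell$-type. The outcome remains $A$. By Proposition 1 for $j+1$, every $q_j$-subset of $M\setminus(A_1\cup\dots\cup A_{j-1})$ is now an option of $j$. By truthfulness, $A_j$ is a best such subset according to $x_j$. ∎

### 3.4 Finding a Saturated Vector

**Lemma 2.** *If $\mathcal R$ is swap-connected and all its members are leveled, then some vector is saturated on $\mathcal P^n$.*

*Proof.* Let $q$ be the size vector at any profile in $\mathcal R^n$. For $S\subseteq N$, let $D^S$ be the set of profiles in which all agents outside $S$ report members of $\mathcal R$. We show by induction on $|S|$ that $q$ is saturated on $D^S$.

Let $x\in D^S$ have an outcome with size vector $q$, and fix an agent $i$. There is $y\in\mathcal R$ with $|f_i(y,x_{-i})|=q_i$. If $i\notin S$, take $y=x_i$. If $i\in S$, any $y\in\mathcal R$ works, by the induction hypothesis and Lemma 1 on $D^{S\setminus\{i\}}$.

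A leveled report receives an option of the largest size. So no set in $O_i(x)$ has more than $q_i$ goods. Taking $S=N$ proves the lemma. ∎

**Lemma 3.** *If all members of $\mathcal R$ are lexicographic, then some vector is saturated on $\mathcal P^n$.*

*Proof.* Let $A$ be the outcome at any profile. No proper superset of $A_i$ is an option of $i$, because her report is increasing. She therefore keeps $A_i$ when she switches to a lexicographic report that ranks the goods of $A_i$ first. By non-bossiness, $A$ is the outcome at every profile of such reports in $\mathcal R^n$. By neutrality, the same holds for every allocation with the same size vector.

Suppose that size vectors $q$ and $q'$ both occur. Choose disjoint sets of sizes $\min(q_i,q'_i)$, and extend them separately to a $q$-allocation $A$ and a $q'$-allocation $A'$. For each $i$, one of $A_i,A'_i$ contains the other, so some ranking has both as prefixes. At the resulting profile the outcome is both $A$ and $A'$. Hence only one size vector occurs, and it is saturated. ∎

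**Lemma 4.** *If $n=2$ and $\mathcal R$ consists of the permutations of one strict additive report, then some vector is saturated on $\mathcal P^2$.*

*Proof.* Members of $\mathcal R$ correspond to rankings of the goods. Suppose that an agent with such a report holds $b$ but not $a$, and ranks $a$ above $b$. Exchanging the two values raises the value of her bundle at least as much as that of any other set. So this change of report preserves the outcome.

Call $y\in\mathcal R^2$ *opposed* if its two rankings are reverses of each other. We claim that at an opposed profile, each agent receives a prefix of her ranking. Let $A=f(y)$, and suppose that agent 1, say, holds $b$ but not $a$, and ranks $a$ higher. Let $\tau$ exchange $a$ and $b$. Then $f(y_1^\tau,y_2)=A$. There are two cases.

- If $a\in A_2$, the same move is available to agent 2. So $f(y^\tau)=A\ne\tau(A)$, contradicting neutrality.
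- If $a$ is unallocated, neutrality gives $f(y_1,y_2^\tau)=\tau(A)$. Compared with $y$, agent 2 has changed the outcome but not her bundle, contradicting non-bossiness.

This proves the claim.

Let $k_i$ be the largest number of goods that agent $i$ receives anywhere on $\mathcal P^2$. Choose $x$ with $f(x)=A$ and $|A_1|=k_1$. Let $y$ be an opposed profile in which $y_1$ ranks $A_1$ first and $A_2$ last. By maximality of $k_1$, we have $f(y_1,x_2)=A$.

Both $A_2$ and $f_2(y)$ are prefixes of $y_2$, so one contains the other. Each is a best member of $O_2(y)$ for some increasing report, so they are equal. Hence $f(y)=A$.

All opposed profiles are permutations of one another, so agent 1 receives $k_1$ goods at each of them. In the same way, agent 2 receives $k_2$ goods. Thus $(k_1,k_2)$ is saturated. ∎

*Proof of Theorem 1 in cases (b), (c) and (d).* Let $\mathcal R$ consist of the permutations of the given member of $\mathcal C$. That member is responsive, so $\mathcal R$ is swap-connected. Apply Lemma 2, 3 or 4, respectively, and then Lemma 1. ∎

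## 4 A Characterization for Convex Classes of Valuations

Case (a) of Theorem 1 follows from Lemmas 1 and 2 and the next proposition.

**Proposition 2.** *Let $\mathcal C$ be a convex, permutations-closed class of monotone valuations with a strict, non-degenerate member $v$. Then the strict leveled members of $\mathcal C$ form a nonempty, permutations-closed, swap-connected class.*

We use a standard fact from the representation theory of the symmetric group [11, 8]. Let $z_a(X)$ be 1 if $a\in X$ and 0 otherwise. For $k\le m/2$, the real functions on the $k$-subsets of $M$ decompose as $H_0\oplus\dots\oplus H_k$. Here $H_d$ is spanned by the products
$$\prod_{i=1}^d(z_{s_i}-z_{t_i}),\qquad s_1,t_1,\dots,s_d,t_d\text{ distinct goods}.\tag{2}$$
The spaces $H_d$ are irreducible and pairwise non-isomorphic under permutations of $M$. Hence every invariant subspace is a sum of some of them.

*Proof of Proposition 2.*

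*Step 1: reduction to a linear space.* Let $\bar v$ be the average of $v^\pi$ over all $\pi$. It depends only on the size of a set, and strictly increases with that size. Let $U$ be the span of the functions $v^\pi-\bar v$.

These functions sum to zero, so each $u\in U$ can be written as $\sum_\pi c_\pi(v^\pi-\bar v)$ with $\sum_\pi c_\pi=0$. For small $\varepsilon>0$, the valuation
$$\bar v+\varepsilon u=\sum_\pi\Big(\frac1{m!}+\varepsilon c_\pi\Big)v^\pi$$
is therefore a leveled member of $\mathcal C$. It orders sets of equal size as $u$ does. It is strict if $u$ has no ties between sets of equal size. Such $u$ are dense in $U$, because $v-\bar v$ is one of them.

Fix neighbors $A,B$ of size $k$, and let $U_k$ be the restriction of $U$ to $k$-sets. It suffices to find $w\in U_k$ with
$$\min\{w(A),w(B)\}>w(X)\quad\text{for every $k$-set }X\ne A,B.\tag{3}$$
A small perturbation then gives an $(A,B)$-type or a $(B,A)$-type. The transposition exchanging $A$ and $B$ gives the other.

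Taking complements preserves neighbors, so assume $k\le m/2$. The space $U_k$ is invariant, consists of functions with mean zero, and contains an injective function. Thus $U_k=\bigoplus_{d\in J}H_d$ for a nonempty $J\subseteq\{1,\dots,k\}$. If $k=1$, then $U_k$ contains all functions with mean zero, and (3) is immediate. Assume $k\ge2$.

The injective function has two consequences.

- **(i)** If $m=2k$, then $J$ has an odd element. Indeed, each $w\in H_d$ satisfies $w(M\setminus X)=(-1)^dw(X)$.
- **(ii)** It is enough to find $w\in U_k$ whose maximizers are $A$, $B$ and at most one further set. Permute the injective function so that its minimum is at the further set, and add a small positive multiple of it to $w$.

*Step 2: two test functions.* Put $S=A\cap B$ and $T=M\setminus(A\cup B)$. Then $|S|=k-1\le m-k-1=|T|$.

For $d\in J$ with $d<k$, let $\varphi\in U_k$ be the average of the products (2) with all $s_i\in S$ and all $t_i\in T$. Then $\varphi\le1$ and $\varphi(A)=\varphi(B)=1$. If $\varphi(X)=1$, then $X$ contains exactly one of $s,t$, for every $s\in S$ and $t\in T$. So either $X\in\{A,B\}$, or else $T\subseteq X$, $X\cap S=\emptyset$ and $d$ is even. The latter is possible only in two situations:

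- $m=2k+1$ and $X=T$;
- $m=2k$ and $X$ is the complement of $A$ or of $B$.

If $k\in J$, put $p=m-k$. Let $\psi_A\in U_k$ be the average of $\prod_{a\in A}(z_a-z_{\mu(a)})$ over all injections $\mu:A\to M\setminus A$. The product is nonzero at $X$ exactly when $\mu$ maps $A\setminus X$ onto $X\setminus A$. Therefore
$$\psi_A(X)=\frac{(-1)^e}{\binom pe},\qquad e=|A\setminus X|.$$
Define $\psi_B$ likewise, and let $\psi=\psi_A+\psi_B$. Then $\psi(A)=\psi(B)=1-1/p>0$.

*Step 3: the case that $J$ has an element $d<k$.* Choose $d$ odd if possible. If $d$ is odd or $m>2k$, then $\varphi$ satisfies (ii).

Otherwise $m=2k$, and by (i), $k$ is odd and belongs to $J$. Then $\psi$ is positive at $A$ and $B$ and negative at their complements. So $\varphi+\varepsilon\psi$ satisfies (3) for small $\varepsilon>0$.

*Step 4: the case $J=\{k\}$.* For $X\ne A$ we have $\psi_A(X)\le1/p$. Indeed, $\binom pe\ge p$ for $0<e<p$, while $e=p$ forces $p=k$, which is then odd by (i). The same holds for $B$, so $\psi(X)\le2/p$ for $X\ne A,B$.

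- If $p\ge4$, then $2/p<1-1/p$, and $\psi$ satisfies (3).
- If $(k,p)=(2,3)$, the only further maximizer of $\psi$ is $T$, and (ii) applies.
- The case $(k,p)=(2,2)$ is excluded by (i).

There remains $(k,p)=(3,3)$, that is, $m=6$ and $U_3=H_3$. Consider a product (2) with $d=3$ on the four triples containing a given pair. If the pair is some $\{s_i,t_i\}$, the product vanishes on all four. Otherwise it takes the values $1,-1,0,0$. In both cases its sum is zero, so the same is true of $v-\bar v$. Thus $v$ is degenerate, contrary to assumption. ∎

This completes the proof of Theorem 1.

## 5 Implications for Fair Division

The class $\mathcal V_\alpha$ is convex and permutations-closed, and it has strict members. These are non-degenerate: for $m=6$, the triples containing a pair $P$ have total value $v(M)+3v(P)$. By Theorem 1, an admissible mechanism is serial-quota on strict profiles. Conversely, every serial-quota mechanism is admissible. We number the agents in picking order.

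### 5.1 The Maximin Share

The *maximin share* of a valuation $v$ is the maximum, over partitions of $M$ into $n$ bundles, of the value of the worst bundle.

*Proof of Application 1.* For $v\in\mathcal V_\alpha$, the maximin share lies between $v(M)/n-\alpha$ and $v(M)/n$. The lower bound comes from repeatedly adding a good to a least valuable bundle. Since $v(M)\ge m$, the share is $(1-O(1/m))\,v(M)/n$. It therefore suffices to find the best guaranteed fraction of $v(M)$.

Consider agent $i$ with $q_i>0$, and let $Q=q_1+\dots+q_{i-1}$. The goods left at her turn have some value $w\ge m-Q$. She receives value at least $q_iw/(m-Q)$, while $v(M)\le\alpha Q+w$. Her fraction of $v(M)$ is thus at least
$$\frac{q_i}{m+(\alpha-1)Q}.$$
Strict profiles approach this bound. Let all agents rank the goods alike, and let $i$ value the first $Q$ goods near $\alpha$ and the rest near 1. The formula is also correct when $q_i=0$.

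Put $y_i=m+(\alpha-1)(q_1+\dots+q_i)$. The fraction equals $(y_i/y_{i-1}-1)/(\alpha-1)$. Since $y_n/y_0\le\alpha$, some agent's fraction is at most $(\alpha^{1/n}-1)/(\alpha-1)$. The quotas defined by
$$q_1+\dots+q_i=\Big\lfloor \frac{m(\alpha^{i/n}-1)}{\alpha-1}\Big\rfloor$$
give every agent this fraction, up to $O(1/m)$. Multiplying by $n$ gives the stated limit, which is below 1 by Bernoulli's inequality. ∎

### 5.2 Envy-Freeness up to One Good

An allocation is *EF1* if any envy of one agent toward another disappears when some good is removed from the envied bundle.

*Proof of Application 2.* A serial-quota mechanism is EF1 on $\mathcal V_\alpha$ if and only if
$$\alpha(q_i-1)\le q_j\le q_i+1\qquad\text{for all }i<j.\tag{4}$$
The left inequality protects $j$, since all values lie in $[1,\alpha]$. The right one protects $i$, since she weakly prefers each of her goods to each good of $j$.

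Both inequalities are necessary already on strict profiles with a common ranking. For the left one, let $j$ value the goods picked before her turn near $\alpha$ and the rest near 1. For the right one, let $i$ value all goods almost equally.

If $n=2$, then (4) gives $\alpha(q_1-1)\le q_1+1$. Hence $q_1\le t$ and $q_2\le t+1$.

If $n\ge3$ and $q_i>t$ for some $i<n$, then $\alpha(q_i-1)>q_i$, so $q_{i+1}>q_i$. For $i\le n-2$, repeating this gives $q_{i+2}\ge q_i+2$, contradicting (4). So $q_1,\dots,q_{n-2}\le t$ and $q_n\le q_1+1\le t+1$. This in turn forces $q_{n-1}\le t$.

In both cases at most $nt+1$ goods are allocated. The quotas $(t,\dots,t,t+1)$ satisfy (4) and attain the bound. ∎
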